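# Asymptotics for quantile regression and other convex losses in spline ANOVA models under weak conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A functional ANOVA model is fitted by minimizing a convex loss over a spline space of dimension $N$. We show that the fit attains the optimal $L_\infty$ and $L_2$ rates as soon as $N\log N/n\to0$, and that this condition cannot be weakened for uniform consistency. The loss need not be differentiable, the model need not be correct, and every positive smoothness is allowed. Additive quantile regression is the leading example. The result holds even though the fit can be very unstable as a function of the responses.

*Keywords:* Functional ANOVA models; Additive quantile regression; Uniform convergence; Exchangeability

## 1. Introduction

The theory of spline estimation in functional ANOVA models was developed under the condition $N^2/n\to0$, where $N$ is the dimension of the spline space. For interactions of order $d$ and smoothness $\alpha$, this permits the optimal rate only when $\alpha>d/2$. See Stone (1994) and Huang (2001). He and Shi (1996), who studied robust losses, suggested that such a restriction might be unavoidable.

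Huang (2003a) removed the restriction for least squares in the saturated model, where $N\log N/n\to0$ suffices. For ANOVA models he needed a stronger condition, governed by the unions of pairs of interactions. Matrix concentration has since closed that gap for least squares in $L_2$ (Belloni et al., 2015; Chen and Christensen, 2015).

Here we prove that $N\log N/n\to0$ suffices for every hierarchical model, for general convex losses, and in the uniform norm. Three standard tools are unavailable at this level of generality. The basis is not local, since a B-spline in one variable overlaps all B-splines in the others. The empirical projection is not bounded in $L_\infty$, as Theorem 2 shows. And the quantile loss has no Hessian on which to base a leave-one-out expansion. We use instead an argument that plants small clusters of observations in the sample and then exploits exchangeability.

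Section 2 states the main result. Section 3 gives applications and comparisons with earlier work. The main proof is in Section 4 and its key lemmas are in Section 5. Section 6 treats the target of estimation when the model is wrong.

**Notation.** The letters $c,C$ denote positive constants not depending on $n$. We write $a\lesssim b$ for $a\le Cb$, $a\asymp b$ if also $b\lesssim a$, and $a\gg b$ for $a/b\to\infty$. Lebesgue measure is $|A|$, and $\mathrm{av}_Af=|A|^{-1}\int_Af$. We put $\|f\|^2=Ef^2(X)$, and $\|f\|_\infty$ is the essential supremum. The symbol $\subset$ allows equality.

## 2. The main asymptotic result

Let $Z=(X,Y)$ with $X\in\mathcal X=[0,1]^L$. Let $\mathcal S$ be a collection of subsets of $\{1,\dots,L\}$ that is closed under taking subsets, and let $d=\max_{s\in\mathcal S}\#s\ge1$. The model space $H$ consists of the sums $\sum_{s\in\mathcal S}h_s(x_s)$ of bounded measurable functions.

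Let $G_l$ be the splines of degree $m\ge0$ in $x_l$ on $J=J_n\to\infty$ knot intervals with bounded mesh ratio. Let $G_s$ be the tensor product of the $G_l$, $l\in s$, with $G_\emptyset$ the constants. The space $G=\sum_{s\in\mathcal S}G_s$ has dimension $N\asymp J^d$.

Let $\ell(y,u)$ be finite and convex in $u\in\mathbb R$, with right derivative $\psi(y,u)$. An estimate $\hat\eta$ is any minimizer of $\sum_{i\le n}\ell(Y_i,g(X_i))$ over $g\in G$. There is no penalty, constraint or truncation.

In the following conditions $K\ge1$ is fixed. The distribution of $Z$ may depend on $n$.

*Condition 1:* $Z_1,\dots,Z_n$ are independent copies of $Z$, and $X$ has a density $f_X$ with values in $[1/K,K]$.

*Condition 2:* There is an $\eta^*\in H$ such that $\varepsilon=\psi(Y,\eta^*(X))$ satisfies $E[\varepsilon h(X)]=0$ for all $h\in H$.

Thus $\eta^*$ minimizes the expected loss over $H$. We do not assume that $E(\varepsilon|X)=0$. Put $\psi_Z(u)=\psi(Y,\eta^*(X)+u)$.

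*Condition 3:* Almost surely, for $-1/K\le u\le u'\le1/K$:

(i) $\psi_Z(u')-\psi_Z(u)\le K$;

(ii) $E[\psi_Z(u')-\psi_Z(u)\mid X]\ge(u'-u)/K$ and $E[(1+|\varepsilon|)\{\psi_Z(u')-\psi_Z(u)\}\mid X]\le K(u'-u)$;

(iii) $E[e^{|\varepsilon|/K}\mid X]\le K$, $P(\varepsilon\ge1/K\mid X)\ge1/K$ and $P(\varepsilon\le-1/K\mid X)\ge1/K$.

Only the expected loss is required to be curved, so $\psi$ may have jumps.

**Theorem 1.** *Assume Conditions 1–3 and $J^d\log J/n\to0$. Let $g^*\in G$ satisfy $\|g^*-\eta^*\|_\infty\to0$. Then a minimizer exists with probability tending to one and, uniformly over all minimizers,*

$$\|\hat\eta-\eta^*\|_\infty^2=O_P\Big(\frac{J^d\log J}{n}+\|g^*-\eta^*\|_\infty^2\Big),\qquad \|\hat\eta-\eta^*\|^2=O_P\Big(\frac{J^d}{n}+\|g^*-\eta^*\|^2\Big).$$

Neither the growth condition nor the first term of the uniform bound can be improved by any estimator. To see this, consider median regression with standard normal errors. Take as candidates for $\eta^*$ a family of $\asymp N$ disjointly supported B-splines, scaled to height $c\min\{1,(N\log N/n)^{1/2}\}$. Their Kullback–Leibler divergences are at most $Cc^2\log N$, so Fano's inequality applies.

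For least squares in the saturated model, the uniform bias is controlled through the $L_\infty$ norm of the empirical projection (Huang, 2003b). The next result shows that this route cannot give Theorem 1.

**Theorem 2.** *Assume Condition 1. Let the model be additive in $L\ge3$ variables, and let $J\log J/n\to0$. With probability tending to one there is a $g\in G$ such that*

$$\max_{i\le n}|g(X_i)|\le1,\qquad \|g\|_\infty\ge cJ^{\,c/\log(n/J)}.$$

For least squares or quantile regression, adding $g(X_i)$ to each $Y_i$ adds $g$ to the fit. The worst-case sensitivity of the fit therefore diverges whenever $J=n^{1-o(1)}$. If $n\asymp J\log^2J$, it exceeds every power of $\log n$.

## 3. Application to quantile and logistic regression

The quantile loss at level $\tau\in(0,1)$ has $\psi(y,u)=1\{y\le u\}-\tau$. Write $\alpha=k+\beta$ with $k$ an integer and $0<\beta\le1$. A function is *$\alpha$-smooth* if its derivatives of order $k$ are Hölder continuous with exponent $\beta$.

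**Corollary 1.** *Assume Condition 1. Let the conditional $\tau$-quantile of $Y$ be $\eta^*=\sum_{s\in\mathcal S}\eta_s(x_s)$ with $\alpha$-smooth terms. Suppose that, within a fixed distance of $\eta^*(X)$, the conditional density of $Y$ is bounded away from zero and infinity. If $m\ge\alpha-1$ and $J^d\log J/n\to0$, then*

$$\|\hat\eta-\eta^*\|_\infty^2=O_P\Big(\frac{J^d\log J}{n}+J^{-2\alpha}\Big),\qquad \|\hat\eta-\eta^*\|^2=O_P\Big(\frac{J^d}{n}+J^{-2\alpha}\Big).$$

*In particular, for every $\alpha>0$, the choice $J\asymp(n/\log n)^{1/(2\alpha+d)}$ gives the uniform rate $(\log n/n)^{\alpha/(2\alpha+d)}$, and $J\asymp n^{1/(2\alpha+d)}$ gives the $L_2$ rate $n^{-\alpha/(2\alpha+d)}$.*

**Proof.** Given $X$, the variable $\varepsilon$ equals $1-\tau$ with probability $\tau$ and $-\tau$ otherwise. The conditional mean in Condition 3(ii) is an integral of the conditional density. Hence Conditions 2 and 3 hold. Approximating each $\eta_s$ from $G_s$ gives $\|g^*-\eta^*\|_\infty\lesssim J^{-\alpha}$. □

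These are the optimal rates of Stone (1982). No moment of $Y$ is needed.

When the model is wrong, it is customary to assume that $\eta^*$ is bounded and smooth. In the two cases below this can be deduced from the true distribution.

**Corollary 2.** *Assume Condition 1 for a fixed distribution with $\alpha$-smooth $f_X$, and assume one of the following.*

(a) *The loss is the quantile loss. On every set $\mathcal X\times[-R,R]$, the function $P(Y\le u|X=x)$ is $\alpha$-smooth and the conditional density is bounded away from zero and infinity.*

(b) *The loss is $\log(1+e^u)-yu$, $Y\in\{0,1\}$, and $P(Y=1|X=x)$ is $\alpha$-smooth with values in $(0,1)$.*

*Then for every $\mathcal S$ there is a unique $\eta^*$ satisfying Condition 2. If $m\ge\alpha-1$ and $J^d\log J/n\to0$, the conclusions of Corollary 1 hold.*

**Proof.** Put $\Psi(x,u)=f_X(x)E[\psi(Y,u)|X=x]$. This function is bounded. By continuity and compactness, $\pm\Psi(x,\pm u)\ge c$ for all $x$ and all large $u$. Lemma 4 in Section 6 therefore applies with $q=1$. Since $\eta^*$ is bounded, Condition 3 holds. □

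The closest earlier result for general losses is that of Cattaneo et al. (2025). Up to logarithms, they obtain uniform rates under $N^2/n\to0$ for splines, improving on Belloni et al. (2019). They reach $N/n\to0$, again up to logarithms, for piecewise polynomials, where the fit splits into separate problems on the cells. Their locality assumption excludes additive and ANOVA bases. Horowitz and Lee (2005) treat additive quantile regression by a two-stage method with a much smaller first-stage basis. These papers also give limit distributions, which we do not.

With $m=0$ and $d=1$, Theorem 1 covers quantile regression on $L$ crossed factors with $J$ levels each. All effects are estimated with uniform consistency once the average number of observations per level is $\gg\log J$.

For least squares, our assumptions on the design and the errors are stronger than those of Huang (2003a). His $L_2$ theorem is therefore not contained in ours.

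## 4. Proof of Theorem 1

Let $I_a$ integrate out the variables $x_l$, $l\in a$, and put $\nabla_t=\prod_{l\in t}(1-I_l)$. Every $\Delta\in G$ is the sum of its components $\nabla_sI_{s^c}\Delta\in G_s$, $s\in\mathcal S$. The function $\nabla_t\Delta$ is the sum of the components with $s\supset t$.

A *$t$-cell* is obtained from $\mathcal X$ by restricting each $x_l$, $l\in t$, to one knot interval. We use the following standard fact (DeVore and Lorentz, 1993, Chapter 5). For $g\in G_t$ and a $t$-cell $A$, the quantities $\sup_A|g|$, $(\mathrm{av}_Ag^2)^{1/2}$ and $\mathrm{av}_A|g|$ are all comparable to the largest absolute coefficient of the B-splines active on $A$.

Fix a sequence $\delta\to0$ with

$$\delta\gg(J^d\log J/n)^{1/2}+\|g^*-\eta^*\|_\infty.$$

For the uniform bound it suffices to show, for each such sequence, that $\|\hat\eta-g^*\|_\infty\le\delta$ with probability tending to one. Put $M=\lceil\log J\rceil$. For $t\in\mathcal S$, every $t$-cell satisfies

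$$\delta^2n|A|\gg MJ^{d-\#t}.\tag{1}$$

Call an event *negligible* if its probability is $O(J^{-a})$ for every $a$. This property survives multiplication of the probability by $C^M$, and hence a union over all cells. Write $V=o_*(b)$ if $\{|V|>\theta b\}$ is negligible for every fixed $\theta>0$.

*A localized problem:* Let $\mathcal C$ be the set of families $\mathbf g=(g_s)_{s\in\mathcal S}$, $g_s\in G_s$, whose B-spline coefficients all lie in $[-\delta,\delta]$. Write $\Delta=\sum_sg_s$, so that $|\Delta|\le2^L\delta$, and put

$$\ell_Z(\mathbf g)=\ell(Y,g^*(X)+\Delta(X))-\ell(Y,g^*(X)).$$

For a finite sample $\mathcal D$ define

$$F_{\mathcal D}(\mathbf g)=\sum_{Z\in\mathcal D}\ell_Z(\mathbf g)+\frac n2\sum_{s\in\mathcal S}\sum_{l\in s}\int(I_lg_s)^2 .$$

The second term serves only to identify the $g_s$. Minima of $F_{\mathcal D}$ are taken over $\mathcal C$.

Put $\xi=\delta+\psi_Z(C_0\delta)-\psi_Z(-C_0\delta)$, where $C_0=4^L+3$. For large $n$, Condition 3 gives

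$$\delta\le\xi\le K+1,\qquad E[(1+|\varepsilon|)\xi\mid X]\le C\delta,\qquad |\ell_Z(\mathbf g)-\varepsilon\Delta(X)|\le\xi|\Delta(X)|.\tag{2}$$

Call $\mathcal D$ *admissible* if it is an i.i.d. sample of nonrandom size $\nu=n+O(M)$. We claim that for every $t\in\mathcal S$ and every admissible $\mathcal D$, uniformly over $t$-cells $A$ and minimizers of $F_{\mathcal D}$,

$$\sum_{s\in\mathcal S}\mathrm{av}_A|g_s|=o_*(\delta),\tag{3}$$

$$\sum_{X_i\in A}|\Delta(X_i)|=o_*(\delta n|A|).\tag{4}$$

The proof is by induction on $t$. Assume (3) and (4) for all proper subsets of $t$ and all admissible samples. For $t=\emptyset$ nothing is assumed.

*Components not containing $t$:* Write $\Delta=v_0+r$ with $v_0=\nabla_t\Delta$. The function $r$ is a fixed linear combination of the marginals $I_{s^c}\Delta\in G_s$, where $s\in\mathcal S$ and $s\not\supset t$. If $B_s(x)$ is the $s$-cell containing $x$, it follows that

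$$|r(x)|\le C\sum_{s\in\mathcal S,\ s\not\supset t}\mathrm{av}_{B_s(x)}|\Delta|.\tag{5}$$

For such an $s$, let $A'$ be the $(s\cap t)$-cell containing $A$. An $s$-cell $B$ meets $A$ only if $B\subset A'$, and then

$$|A\cap B|/|A|=|B|/|A'|.\tag{6}$$

Since $s\cap t$ is a proper subset of $t$, the induction hypothesis gives $\mathrm{av}_A|r|=o_*(\delta)$. It also gives $\mathrm{av}_A|g_s|=\mathrm{av}_{A'}|g_s|=o_*(\delta)$. Thus $v=\sum_{s\supset t}g_s$ satisfies

$$\mathrm{av}_A|v-v_0|=o_*(\delta).\tag{7}$$

The main difficulty is to show that $r$ is also small at the observations in $A$, on which it depends. This is done in Section 5.1. By (5) and Lemma 3 there, for each fixed $\theta>0$,

$$\sum_{X_i\in A}\xi_i1\{|r(X_i)|>\theta\delta\}=o_*(\delta n|A|).\tag{8}$$

*The score on a cell:* Let $\mathcal V$ be the ball of radius $4^L\delta$, in the uniform norm, in the space of restrictions of $\sum_{s\supset t}G_s$ to $A$. It contains $v_0$. The space has dimension $\lesssim J^{d-\#t}$. So for fixed $\theta\in(0,1)$, the ball has a $\theta\delta$-net with at most $\exp(C_\theta J^{d-\#t})$ elements.

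For $v_1,v_2$ in the net, evaluated at $X$, consider the following variables, each multiplied by $1_A(X)$:

$$\varepsilon v_2/\delta,\qquad \{\psi_Z(v_1)-\varepsilon\}v_2/\delta,\qquad \psi_Z(v_1+3\theta\delta)-\psi_Z(v_1-3\theta\delta),\qquad \xi,\qquad |v_1|.$$

Each is bounded by $C(1+|\varepsilon|)1_A(X)$. By Bernstein's inequality, its sample mean differs from its expectation by more than $\theta\delta|A|$ with probability at most $2\exp(-c\theta^2\delta^2n|A|)$. By (1), the union of these events is negligible. By linearity, the bound for the first variable extends to all $v_2\in\mathcal V$ at the cost of a factor 2.

Let $\psi_i^*$ be any subgradient of $\ell(Y_i,\cdot)$ at $(g^*+\Delta)(X_i)$, and let $u\in\mathcal V$. Choose net points $v_1,v_2$ within $\theta\delta$ of $v_0,u$ respectively. For large $n$ we have $\|g^*-\eta^*\|_\infty<\theta\delta$. Monotonicity of $\psi$ then shows that, at each $X_i\in A$,

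$$\begin{aligned}\big|(\psi_i^*-\varepsilon_i)u-\{\psi_{Z_i}(v_1)-\varepsilon_i\}v_2\big|\le{}&\theta\delta\xi_i+C\delta\,\xi_i1\{|r|>\theta\delta\}\\&+C\delta\{\psi_{Z_i}(v_1+3\theta\delta)-\psi_{Z_i}(v_1-3\theta\delta)\}.\end{aligned}$$

By (8) and the preceding paragraph, the right side sums to at most $C\theta\delta^2n|A|$ outside a negligible event. In the expectation, Condition 3(ii) and (7) let us replace $(v_1,v_2)$ by $(v,u)$ with error $C\theta\delta^2|A|$. As $\theta$ is arbitrary, uniformly in $u\in\mathcal V$,

$$\frac1\nu\sum_{X_i\in A}\psi_i^*u(X_i)=E[\psi_Z(v(X))u(X)1_A(X)]+o_*(\delta^2|A|).\tag{9}$$

Here the expectation is over a new observation, with $v$ and $u$ held fixed.

In the same way, the inequality $|\Delta|\le|v_1|+2\theta\xi+C\xi1\{|r|>\theta\delta\}$ gives

$$\frac1\nu\sum_{X_i\in A}|\Delta(X_i)|\le K\int_A|v|+o_*(\delta|A|).\tag{10}$$

So (4) will follow from (3).

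*Components containing $t$:* Let $W_j$ be the union of the $t$-cells within $jm$ knot intervals of $A$ in each coordinate of $t$. Put

$$\mathcal E_j=\sum_{s\supset t}\int_{W_j}g_s^2 .$$

Fix $j$. For $s\supset t$, obtain $\tilde g_s$ from $g_s$ by deleting the B-splines that vanish on $W_j$. Set $\tilde g_s=0$ for other $s$, and let $\tilde v=\sum_s\tilde g_s$. For $s\supset t$, the function $\tilde g_s$ equals $g_s$ on $W_j$ and vanishes outside $W_{j+1}$. On every $t$-cell, $\int\tilde g_s^2\le C\int g_s^2$.

The family $\mathbf g-\kappa\tilde{\mathbf g}$ lies in $\mathcal C$ for $0\le\kappa\le1$. Differentiating $F_{\mathcal D}$ at $\kappa=0+$ gives, for suitable subgradients,

$$\sum_i\psi_i^*\tilde v(X_i)+n\sum_{s\supset t}\sum_{l\in s}\int I_lg_s\,I_l\tilde g_s\le0 .$$

For $l\in t$ the integral equals $\int(I_lg_s)\tilde g_s$. This is $o_*(\delta^2|A|)$ by (3) for $t\setminus\{l\}$. Now apply (9) on the boundedly many cells of $W_{j+1}$, and use $E[\varepsilon\tilde v(X)]=0$. By Condition 3(ii), there is a function $a$ with $c\le a\le C$ such that

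$$\int a\,v\tilde v+\sum_{s\supset t}\sum_{l\in s\setminus t}\int I_lg_s\,I_l\tilde g_s\le o_*(\delta^2|A|).\tag{11}$$

For fixed $x_t$, the functions $\nabla_{s\setminus t}g_s$, $s\supset t$, are orthogonal in $L_2(dx_{t^c})$. In that space, the norm of $g_s-\nabla_{s\setminus t}g_s$ is at most the sum of the norms of $I_lg_s$, $l\in s\setminus t$. Therefore

$$\mathcal E_j\le C\int_{W_j}\Big\{v^2+\sum_{s\supset t}\sum_{l\in s\setminus t}(I_lg_s)^2\Big\}.$$

So $W_j$ contributes at least $c\mathcal E_j$ to the left side of (11). The set $W_{j+1}\setminus W_j$ contributes at least $-C(\mathcal E_{j+1}-\mathcal E_j)$. Rearranging, as in the hole-filling method of Widman (1971), gives

$$\mathcal E_j\le\varrho\,\mathcal E_{j+1}+o_*(\delta^2|A|),$$

with $\varrho<1$ independent of $j$.

Also $\mathcal E_j\le C(j+1)^d\delta^2|A|$. Iterating a large fixed number of times gives $\mathcal E_0=o_*(\delta^2|A|)$. This proves (3) and completes the induction.

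*Removing the localization:* Take $\nu=n$ and apply (3) with $t=s$ for each $s\in\mathcal S$. All coefficients of all minimizers are $o_*(\delta)$. Outside a negligible event, every minimizer is thus interior to $\mathcal C$. By convexity, these are exactly the minimizers of $F_{\mathcal D}$ over $\prod_sG_s$.

Every $\Delta\in G$ has a representation for which the second term of $F_{\mathcal D}$ vanishes, namely by its components. The resulting functions $g^*+\Delta$ are therefore exactly the estimates $\hat\eta$. This proves existence and the uniform bound.

*The $L_2$ bound:* Let $U=\{\Delta\in G:\|\Delta\|_\infty\le1/(2K)\}$, and regard $\ell_Z$ as a function of $\Delta\in U$. Conditions 2 and 3(ii) give

$$E\ell_Z(\Delta)\ge\|\Delta\|^2/(2K)-K\|g^*-\eta^*\|\,\|\Delta\|.$$

Moreover, $\ell_Z(\Delta)-\varepsilon\Delta(X)$ is a $K$-Lipschitz function of $\Delta(X)$ that vanishes at zero. Symmetrization, the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) and expansion in an orthonormal basis yield

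$$E\sup_{\Delta\in U,\ \|\Delta\|\le b}\Big|\frac1n\sum_i\ell_{Z_i}(\Delta)-E\ell_Z(\Delta)\Big|\le Cb\sqrt{N/n}.$$

With probability tending to one, every $\hat\eta-g^*$ lies in $U$. If one of them has norm above $b$, convexity gives a $\Delta\in U$ with $\|\Delta\|=b$ and $\sum_i\ell_{Z_i}(\Delta)\le0$. For $b=R\{(N/n)^{1/2}+\|g^*-\eta^*\|\}$ and large $R$, Markov's inequality bounds the probability of this by $C/R$. □

## 5. Comparison of empirical and theoretical behavior

### 5.1. At the fitted function

Fix $s,t\in\mathcal S$ and a $t$-cell $A$, and let $A'$ be the $(s\cap t)$-cell containing $A$. Throughout this subsection we assume (4) for $s\cap t$ and all admissible samples. All bounds are uniform in $A$. Write $P(B)=P(X\in B)$.

The idea is as follows. Suppose that a few observations could make the fit large on their $s$-cells. Then a few favorable observations planted in those cells would also displace the fit. But planted observations are hard to distinguish from the others in $A'$, and almost none of those is displaced.

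Removing observations to restore independence is familiar from El Karoui et al. (2013) and Chen et al. (2019), who control its effect through the Hessian. Comparison with a planted distribution is a standard device for random structures (Achlioptas and Coja-Oghlan, 2008).

Let $\mathcal D$ be admissible and let $k$ be a fixed positive integer. Independently of $\mathcal D$, draw i.i.d. $s$-cells $B_1,\dots,B_M\subset A'$ with probabilities $P(B)/P(A')$. For each $i$, draw a cluster of $k$ independent observations from the law of $Z$ given $X\in B_i$. Call these $kM$ observations $\mathcal D'$.

Let $\hat{\mathbf g}$ be the minimizer of $F_{\mathcal D\cup\mathcal D'}$ whose coefficient vector has least Euclidean norm, and let $\hat\Delta$ be its sum. This is a symmetric function of the pooled observations.

**Lemma 1.** *The event $\sum_{Z\in\mathcal D'}|\hat\Delta(X)|\ge\delta M$ is negligible.*

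**Proof.** Relative to $k$ independent copies of $Z$, a cluster has a density $w$. It equals $P(B)^{1-k}/P(A')$ if all its points lie in one $s$-cell $B\subset A'$, and zero otherwise.

For a cluster put $a=\sum|\hat\Delta(X)|/\delta$, so that $a\le2^Lk$. For fixed $\gamma>0$ we have $e^{\gamma a}\le1+C_\gamma a$. The probability in question is therefore at most

$$e^{-\gamma M}E\prod_{i=1}^Mw_i(1+C_\gamma a_i),$$

where the expectation now refers to an i.i.d. sample of size $\nu+kM$.

For this sample, let $n_B$ be the number of points in $B$, and put

$$R=\max\Big\{1,\max_{B\subset A'}\frac{n_B}{nP(B)}\Big\},\qquad T=\frac1{\delta nP(A')}\sum_{X_j\in A'}|\hat\Delta(X_j)|.$$

Then $T\le2^LR$, and $T=o_*(1)$ by assumption. The sum of $w(1+C_\gamma a)$ over all $k$-tuples of sample points is at most $n^k(R^k+kC_\gamma R^{k-1}T)$.

By exchangeability, we may average the product over all ordered choices of $kM$ distinct indices. There are at least $(n/2)^{kM}$ such choices. Dropping distinctness from the sum bounds the probability by

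$$2^{kM}e^{-\gamma M}E\big[(R^k+kC_\gamma R^{k-1}T)^M\big].\tag{12}$$

A binomial variable with mean $\mu$ has $p$th moment at most $(\mu+p)^p$. Since $nP(B)\gg M$, it follows that $ER^{2kM}\le C^M$.

The event $kC_\gamma T\le1$ thus contributes at most $C^Me^{-\gamma M}$ to (12), with $C$ independent of $\gamma$. By the Cauchy–Schwarz inequality, its complement contributes at most $(C'_\gamma)^MP(kC_\gamma T>1)^{1/2}$, which is smaller than every power of $1/J$. Since $\gamma$ is arbitrary, the lemma follows. □

**Lemma 2.** *Fix $b,\theta>0$. The event that some $\mathbf g\in\mathcal C$ satisfies*

$$F_{\mathcal D}(\mathbf g)\le\min F_{\mathcal D}+b\delta M,\qquad \mathrm{av}_{B_i}|\Delta|\ge\theta\delta\quad(i=1,\dots,M)\tag{13}$$

*is negligible.*

**Proof.** Condition on $\mathcal D$ and the cells, and suppose that such a $\mathbf g$ exists. Call a planted observation *favorable* if

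$$|\Delta(X)|\ge\theta\delta/2,\qquad \varepsilon\,\mathrm{sign}\,\Delta(X)\le-1/K,\qquad |\varepsilon|\le C_1,\qquad \xi\le1/(2K).$$

Since $|\Delta|\le2^L\delta$, the first requirement has probability at least $c\theta$. Given $X$, the other three hold with probability at least $1/(2K)$ when $C_1$ and $n$ are large, by Condition 3(iii) and (2). So all planted observations are favorable with probability at least $p^{kM}$, for a constant $p>0$.

By (2), a favorable observation satisfies $\ell_Z(\mathbf g)\le-\theta\delta/(4K)$ and $\ell_Z(\hat{\mathbf g})\ge-(C_1+1)|\hat\Delta(X)|$. When all are favorable, we therefore have

$$\begin{aligned}\min F_{\mathcal D}-(C_1+1)\sum_{\mathcal D'}|\hat\Delta(X)|&\le F_{\mathcal D\cup\mathcal D'}(\hat{\mathbf g})\le F_{\mathcal D\cup\mathcal D'}(\mathbf g)\\&\le\min F_{\mathcal D}+b\delta M-\frac{k\theta}{4K}\,\delta M.\end{aligned}$$

Choose $k\ge4K(b+C_1+1)/\theta$. Then the event of Lemma 1 occurs. The probability of (13) is thus at most $p^{-kM}$ times that of a negligible event. □

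**Lemma 3.** *For each fixed $\theta>0$, uniformly over minimizers of $F_{\mathcal D}$,*

$$\sum_{X_i\in A}\xi_i1\{\mathrm{av}_{B_s(X_i)}|\Delta|\ge\theta\delta\}=o_*(\delta n|A|).$$

**Proof.** Fix $\theta'>0$ and put $V=\theta'\delta n|A|$. By (1), $V\gg M$. By (2) and Bernstein's inequality, there is a constant $C_2$ such that the terms with $|\varepsilon_i|>C_2$ sum to at most $V$ outside a negligible event.

Suppose that, for some minimizer, the other terms sum to more than $V$. Each is at most $K+1$. The sum of their products over ordered $M$-tuples of distinct indices is then at least $(V/2)^M$.

Removing a tuple with nonzero product changes $F_{\mathcal D}$ by at most $C\delta M$ throughout $\mathcal C$. Hence (13) holds, with a fixed $b$, for the remaining sample and the $s$-cells of the removed points.

Let $\chi$ be the indicator that (13) has a solution for the sample $Z_{M+1},\dots,Z_\nu$ and the cells $B_s(X_1),\dots,B_s(X_M)$. By Markov's inequality and symmetry, the probability of the supposition is at most

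$$(2\nu/V)^M\,E\Big[\chi\prod_{i=1}^M\xi_i1_A(X_i)\Big].$$

The indicator $\chi$ does not depend on $Y_1,\dots,Y_M$, so each $\xi_i$ may be replaced by $C\delta$. By (6) and Condition 1,

$$P(A\cap B)\le C|A|\,P(B)/P(A')$$

for every $s$-cell $B\subset A'$. The bound is therefore at most $(C/\theta')^M$ times the probability in Lemma 2, for an admissible sample of size $\nu-M$. □

### 5.2. Over the whole spline space

**Proof of Theorem 2.** Put $\lambda=n/J$ and $k=\lfloor\log J/(6\log\lambda)\rfloor-1$. If $k<1$, take $g=1$. Assume that $k\ge1$.

A *node* $v$ consists of a coordinate $l\in\{1,2,3\}$ and one of its knot intervals. Let $\phi_v(x_l)$ be the sum of the B-splines active on that interval. Then $0\le\phi_v\le1$, and $\phi_v=1$ on the interval. The support of $\phi_v$ in $\mathcal X$, called its *window*, is at most $2m+1$ intervals wide. Since $\lambda\gg\log J$, with probability tending to one every window contains at most $C\lambda\le\lambda^2/4$ sample points.

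Start from a fixed root node and explore windows one at a time. Each newly found sample point gives the current node two children, namely the intervals of that point in the other two coordinates. Explore generations $0,\dots,k$. At most $\lambda^{2(k+1)}\le J^{1/3}$ nodes are created.

Stop if two windows in the same coordinate overlap. Before that, a newly found point has the law of $X$ restricted to the unexplored part of the current window, which is at least half of it. It creates an overlap with conditional probability $O(J^{-2/3})$. So with probability tending to one no overlap occurs.

Give the root the coefficient 1. If $X_i$ was found from $v$, give both resulting children the coefficient $-\frac12a_v\phi_v(X_i)$, where $a_v$ is the coefficient of $v$. Let $g_0=\sum a_v\phi_v$, summed over generations $0,\dots,k$.

At a point found before generation $k$, the three contributions cancel. At a point found from generation $k$, we have $|g_0|\le2^{-k}$. At all other sample points $g_0=0$. On the other hand, moving the root coordinate from the root interval to a position outside all its windows changes $g_0$ by 1. Hence $\|g_0\|_\infty\ge1/2$, and $g=2^kg_0$ has the required properties. □

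## 6. The best approximation in the model

For generalized additive models, boundedness of the best approximation is due to Stone (1986). The following lemma allows interactions of any order.

**Lemma 4.** *On every set $\mathcal X\times[-R,R]$, let $\Psi(x,u)$ be $\alpha$-smooth, with difference quotients in $u$ between two positive constants. Suppose that $\Lambda(x,u)=\int_0^u\Psi(x,u')\,du'$ satisfies*

$$c|u|^q-C\le\Lambda(x,u)\le C|u|^q+C\tag{14}$$

*for some $q\ge1$. Then there is a unique $\eta^*\in H$ with $\int\Psi(x,\eta^*)h=0$ for all $h\in H$. If $m\ge\alpha-1$, then $\inf_{g\in G}\|g-\eta^*\|_\infty\lesssim J^{-\alpha}$.*

**Proof.** *Boundedness:* Let $H_j$ consist of the members of $H$ that are constant on dyadic cubes of side $2^{-j}$. Let $\eta_j$ minimize $\int\Lambda(x,h)$ over $H_j$.

For any $t\subset\{1,\dots,L\}$ and any dyadic $t$-cell $A$, the function $1_A\nabla_t\eta_j$ lies in $H_j$. It is zero if $t\notin\mathcal S$. Minimality gives

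$$\int_A\Lambda(x,\eta_j)\le\int_A\Lambda(x,\eta_j-\nabla_t\eta_j).$$

Now $\eta_j-\nabla_t\eta_j$ is a signed sum of the $I_a\eta_j$ with $\emptyset\ne a\subset t$. Put $m_t=\max_A\mathrm{av}_A|\eta_j|^q$. By (14) and Jensen's inequality,

$$m_t\le C\Big(1+\sum_{t'\subsetneq t}m_{t'}\Big).$$

Induction up to $t=\{1,\dots,L\}$ gives $\|\eta_j\|_\infty\le C$.

Let $\eta^*$ be a weak $L_2$ limit point of the $\eta_j$. It is bounded and $\nabla_t\eta^*=0$ for $t\notin\mathcal S$, so $\eta^*\in H$. The dyadic averages of any $h\in H$ lie in $H_j$ and converge boundedly to $h$. By convexity and weak lower semicontinuity, $\eta^*$ minimizes $\int\Lambda(x,h)$ over $H$. This gives the stated equation, and strict convexity gives uniqueness.

No smoothness in $x$ has been used so far. Apply the result to $\Lambda=au^2/2-eu$, where $c\le a\le C$ and $\|e\|_\infty\le1$. With $\Pi$ the Lebesgue orthogonal projection onto the model, we obtain:

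$$h\mapsto\Pi(ah)\ \text{ is invertible on }(H,\|\cdot\|_\infty),\text{ with uniformly bounded inverse.}\tag{15}$$

*Smoothness:* Fix $l$ and write $z=x_l$. Let $H'$ be the model in the other variables defined by $\{s:l\notin s,\ s\cup\{l\}\in\mathcal S\}$. Its projection $\Pi'$ is a signed sum of the operators $I_a$, so it is bounded on $L_\infty$.

We can write $\eta^*(z,\cdot)=\eta_0+v(z)$, with $\eta_0$ independent of $z$ and $v(z)\in H'$. Since $\Pi'h\in H$ for every bounded $h$, for almost every $z$ the function $v(z)$ solves

$$\Pi'\Psi(z,\cdot\,,\eta_0+v)=0.$$

Subtracting the equations at $z$ and $z'$ and applying (15) to $H'$ gives

$$\|v(z)-v(z')\|_\infty\lesssim|z-z'|^{\min(\alpha,1)}.$$

If $\alpha>1$, the left side of the equation is an $\alpha$-smooth map of $(z,v)$, and its derivative in $v$ is invertible by (15). The implicit function theorem then shows that $z\mapsto v(z)\in L_\infty$ is $\alpha$-smooth.

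Let $Q_l$ be a local quasi-interpolant onto $G_l$ that is bounded on $L_\infty$ and reproduces polynomials of degree $m$ (DeVore and Lorentz, 1993, Chapter 5). Taylor's formula gives $\|\eta^*-Q_l\eta^*\|_\infty\lesssim J^{-\alpha}$. Since $Q_l$ preserves constants, $Q_1\cdots Q_L\eta^*$ lies in $G$. By telescoping, it is within $CJ^{-\alpha}$ of $\eta^*$. □
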